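# Learning Auctions with Unobserved Uplift: A Classification of Minimax Rates for Polyhedral Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an ad impression is its causal uplift, which no auction reveals. Recent work nevertheless obtains $\tilde O(\sqrt T)$ regret for particular bidding problems. We ask which auction goals admit this rate, and what the others cost. We consider $n$ advertisers with linear uplift and arbitrary baseline sales, each of whom can be served or withheld. A goal is a known loss on each round's allocation and prices, and can be met exactly when values are known.

We classify all *polyhedral* goals: piecewise-linear losses that are convex in the values or have finitely many decisions. Up to logarithmic factors, the minimax loss is $1$, $\sqrt T$, or $T^{2^k/(2^{k+1}-1)}$ for some $1\le k\le n$. Every rate occurs, and uniform-price auctions with flexible supply realize $T^{2/3},T^{4/7},T^{8/15},\dots$. For nonconstant piecewise-affine mechanisms with increasing allocations, the rate is $\sqrt T$ if the mechanism is Maskin monotone and $T^{2/3}$ otherwise.

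Finally, given exact win probabilities, one polynomial-time valuation oracle transfers every monotone Lipschitz guarantee that known-value auto-bidders achieve on adaptively chosen values. This includes long-run budget and Return-on-Spend (RoS) compliance, and costs $\tilde O(\sqrt{dT})$ per advertiser in dimension $d$.

## 1. Introduction

Online advertising is sold by auction to auto-bidders that operate under budgets and RoS targets. Most of the theory of these markets takes values as its input. Yet the value of an impression is the difference between sales with and without the ad, and each auction shows only one of the two.

Wen et al. (2025) showed that an unconstrained first-price bidder can still achieve $\tilde O(\sqrt T)$ regret. The paper that prompted this work (Anonymous, 2026; extended in Hu et al., 2026) proves $\tilde O(d\sqrt T)$ bounds under a budget or an RoS constraint. Its RoS analysis uses a Slater condition, an overlap condition and a burn-in phase, while its budget analysis uses none of these. This contrast suggests a general question: *which auction goals survive when values are never observed, and at what price?*

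Even the sale of one slot shows that the answer is delicate. Finding the best advertiser and *some* market-clearing price costs $\tilde O(\sqrt T)$. Charging the winner exactly its value, so that its RoS constraint binds, costs $T^{2/3}$. If the seller may also sell two slots at the second winner's value, the cost falls to $T^{4/7}$.

**Challenges.** To learn an uplift, one must both serve and withhold the advertiser. The cost of this experiment depends on what is known about the *other* advertisers.

In the two-slot example, withholding the top advertiser $N$ times costs about $N$ and determines its value to within $N^{-1/2}$. Selling a single slot then costs only $N^{-1/2}$ per round, and it withholds the second advertiser. We can afford $N^{3/2}$ such rounds, which determine the second value to within $N^{-3/4}$. Balancing $N$ against $TN^{-3/4}$ gives $T^{4/7}$. A classification must account for all chains and cycles of such dependencies, including those near ties.

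**Our Contributions.** All results assume linear, unconfounded uplift. None assumes overlap or a model of baseline sales.

- **Classification of Rates:** We determine the minimax loss of every continuous, attainable per-round goal up to factors polynomial in $n$, $d$ and $\log T$ (Theorem 3.1). For polyhedral goals we find the exact set of possible exponents, and a finite procedure that computes the exponent (Theorem 2.4).

- **A Dichotomy for Mechanisms:** For nonconstant, increasing, piecewise-affine mechanisms, the intermediate rates disappear. Maskin monotonicity decides between $\sqrt T$ and $T^{2/3}$ (Theorem 2.5).

- **A Valuation Oracle for Constrained Markets:** Given a simulator of win probabilities, we construct value reports that preserve monotone guarantees of arbitrary auto-bidders (Theorem 2.6). In the Gaussian budget model of Anonymous (2026), this improves the expected regret from $\tilde O(d\sqrt T)$ to $\tilde O(\sqrt{dT})$.

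### 1.1. Related Work

**Bidding with Causal Values:** Waisman et al. (2019) model an impression's value as a treatment effect. Regret bounds are known for first-price auctions (Wen et al., 2025), second-price auctions (Wen et al., 2026), constrained bidding (Hu et al., 2026) and budgeted promotions (Lin et al., 2026). Each of these works treats specific objectives of one decision maker.

**Learning Mechanisms from Bandit Feedback:** The closest precedent for Theorem 2.5 is the $T^{2/3}$ rate for VCG mechanisms of Kandasamy et al. (2023), where allocated values are observed. That rate also arises from truthfulness (Babaioff et al., 2009; Devanur & Kakade, 2009). Jagadeesan et al. (2021) learn stable matchings at rate $\sqrt T$ by giving optimistic values to a known-value algorithm. Agarwal et al. (2024) use a similar reduction for monotone stochastic optimization. Optimism alone fails for uplift, since an advertiser who always wins learns nothing about its baseline. Our monotonicity condition is that of Maskin (1999).

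**Classifying Online Learning Problems:** Finite partial monitoring admits only the exponents $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014; Kirschner et al., 2020). There, regret is measured through losses that are linear in the unknown parameter. Our intermediate exponents are familiar from batched bandits (Perchet et al., 2016; Gao et al., 2019), but here they arise with no limit on adaptivity. The complexity measure of Section 3 is in the spirit of the constrained decision-estimation coefficient (Foster et al., 2023).

## 2. Problem Formulation and Main Results

### 2.1. Notations

Let $[n]=\{1,\dots,n\}$, $V=[-1,1]^n$, $s^+=\max\{s,0\}$ and $2^{-\infty}=0$. Distances and Lipschitz constants refer to the $\ell_1$ norm. We take $T\ge3$, and tildes hide logarithmic factors. For $p,q\in[0,1]$, the squared Hellinger distance is
$$H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$

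### 2.2. Problem Formulation

In round $t$, the environment chooses a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$. It also chooses a joint law for the potential sales $y_{t,i}(0),y_{t,i}(1)\in[-2,2]$, $i\in[n]$. Both choices may depend on the past. We write $\mathbb E_t$ for expectation given the past and these choices.

The learner sees $x_t$ and makes a possibly random *decision* $o_t\in O$, such as an allocation together with prices. The space $O$ is compact metric, and a continuous map $a:O\to\{0,1\}^n$ records who is served. Writing $a_t=a(o_t)$, the learner observes only $y_{t,i}=y_{t,i}(a_{t,i})$ for each $i$.

**Assumption 2.1** (Linear Uplift and Unconfoundedness). There are unknown vectors $\theta_i$ with $\|\theta_i\|_2\le1$ such that
$$\mathbb E_t[y_{t,i}(1)-y_{t,i}(0)]=v_{t,i}:=\theta_i^\top x_t .$$
Under $\mathbb E_t$, the potential sales are independent of the randomness that determines $o_t$.

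Sales in $[0,1]$ are included. The lower bounds use the wider range to keep sales noisy at extreme values. After rescaling, the model has sales in $[0,1]$ and uplift of magnitude at most $1/4$.

### 2.3. Goals and Minimax Loss

A *goal* is a known continuous function $\ell:V\times O\to[0,1]$. Its minimax loss is
$$\mathcal R_T(\ell)=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \mathbb E\sum_{t=1}^T\ell(v_t,o_t).$$

**Assumption 2.2** (Attainability). For every $v$, $\min_o\ell(v,o)=0$. For every $i$ and $b\in\{0,1\}$, the set $O_{i,b}=\{o:a_i(o)=b\}$ is nonempty.

**Definition 2.3** (Polyhedral Goal). A goal is *polyhedral* if:

1. $O$ is a finite disjoint union of polytopes.
2. $\ell$ is piecewise affine on $V\times P$ for each of these polytopes $P$.
3. $\ell$ is convex in $v$, or $O$ is finite.

The typical example is the largest violation among finitely many linear requirements, such as efficiency, individual rationality, envy-freeness and pricing equations.

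Write $v'\succeq_a v$ if $v'_i\ge v_i$ whenever $a_i=1$ and $v'_i\le v_i$ whenever $a_i=0$. A goal is *Maskin monotone* if $\ell(v,o)=0$ and $v'\succeq_{a(o)}v$ imply $\ell(v',o)=0$.

A *piecewise-affine mechanism* is a map $f$ into $O=\mathcal A\times[-1,1]^m$, where $\mathcal A\subseteq\{0,1\}^n$. It is defined on the *generic* profiles: those in the interior of $V$ and outside a given finite set of hyperplanes. On each resulting open cell, its allocation is constant and its payments are affine. We call $f$:

- *increasing* if $a_i(f(v))$ is nondecreasing in $v_i$ for every $i$;
- *Maskin monotone* if $f(v')=f(v)$ for all generic $v,v'$ with $v'\succeq_{a(f(v))}v$.

The goal of running $f$ is
$$\ell_f(v,o)=\min\{1,\operatorname{dist}((v,o),G_f)\},$$
where $G_f$ is the closure of the graph of $f$.

### 2.4. Markets with Long-Run Constraints

Budgets and RoS targets couple the rounds. To cover them, we also consider a learner that only issues *reports* $u_t\in V$. A *market* is any history-dependent, possibly random procedure that turns $u_t$ into a decision. It comprises the auto-bidders, the auction rule and any outside competitors.

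Let $q_{t,i}(u)$ be the probability, under $\mathbb E_t$, that $i$ is served after report $u$. A *simulator with error $\Delta$* supplies functions $\hat q_{t,i}$ before each report such that, for every $i$,
$$\mathbb E\sum_t h_{t,i}^2\le\Delta,\qquad h_{t,i}=\sup_uH\big(q_{t,i}(u),\hat q_{t,i}(u)\big).$$
A platform that runs a deterministic market itself has $\Delta=0$.

A *guarantee* is a shortfall $\Gamma(v)$, a function of the value sequence that may also depend on the realized run. It is *monotone* if it is nonincreasing in $v_{t,i}$ when $a_{t,i}=1$ and nondecreasing in $v_{t,i}$ when $a_{t,i}=0$. Examples are budget excess, RoS shortfall, and regret against any family of benchmarks whose allocations and payments do not depend on $v$.

We measure reports by the *defect*
$$D_i=\sum_{t=1}^T\Big[a_{t,i}(u_{t,i}-v_{t,i})^++(1-a_{t,i})(v_{t,i}-u_{t,i})^+\Big].$$

### 2.5. Main Results

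In the first two theorems, $n$, $d$ and the goal are fixed, and constants may depend on them.

**Theorem 2.4** (Classification). *Under Assumptions 2.1 and 2.2, every polyhedral goal satisfies $1+\mathcal R_T(\ell)=\tilde\Theta(T^\alpha)$ for some*
$$\alpha\in\Big\{0,\ \frac12\Big\}\cup\Big\{\frac{2^k}{2^{k+1}-1}:k=1,\dots,n\Big\}.$$
*Each of these exponents is attained by a polyhedral goal with $n$ advertisers. For a goal with rational data, $\alpha$ is computable.*

**Theorem 2.5** (Dichotomy). *Under Assumptions 2.1 and 2.2, let $f$ be a nonconstant, increasing, piecewise-affine mechanism. Then*
$$\mathcal R_T(\ell_f)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if $f$ is Maskin monotone,}\\ \tilde\Theta(T^{2/3})&\text{otherwise.}\end{cases}$$

Efficient allocation and posted prices fall in the first case. First-price and second-price payments fall in the second.

**Theorem 2.6** (Valuation Oracle). *Under Assumption 2.1, suppose a simulator with known error bound $\Delta$ is available. Algorithm 2 runs in polynomial time and, for every market and every $i$,*
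$$\mathbb E D_i=O\Big(\sqrt{T\log T\,(d\log T+\Delta)}\Big).$$
*Moreover:*

1. *Every monotone $L$-Lipschitz guarantee satisfies $\Gamma(v)\le\Gamma(u)+L\sum_iD_i$ on every sample path.*
2. *Every Maskin monotone goal that satisfies Assumption 2.2 and is $L$-Lipschitz in $v$ has $\mathcal R_T(\ell)=O(Ln\sqrt{dT}\log T)$.*

Part 1 is useful when the known-value bound on $\Gamma(u)$ holds for adaptively chosen values, since the reports are not i.i.d.

For $\Delta=0$ and $T\ge d^2$, the defect bound is optimal up to the logarithm. Indeed, best-responding to the reports gives regret at most $\mathbb ED_1$, and Wen et al. (2025) prove an $\Omega(\sqrt{dT})$ regret lower bound even when the competing bid distribution is known.

## 3. The Cost of an Experiment

We represent uncertainty by a closed axis-parallel box $Q\subseteq V$, with side lengths $w_i(Q)\ge0$. For closed $O'\subseteq O$, define
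$$\operatorname{val}(Q,O')=\min_{\pi}\max_{v\in Q}\mathbb E_{o\sim\pi}\,\ell(v,o)=\max_{\nu}\min_{o\in O'}\mathbb E_{v\sim\nu}\,\ell(v,o).\tag{1}$$
Here $\pi$ and $\nu$ range over distributions on $O'$ and $Q$. The equality is the minimax theorem for continuous games on compact sets. Put
$$c_0(Q)=\operatorname{val}(Q,O),\qquad c_i(Q)=\max_{b\in\{0,1\}}\operatorname{val}(Q,O_{i,b})\ \ge\ c_0(Q).$$
Thus $c_0$ is the cost of acting on current knowledge, and $c_i$ is the cost of an experiment on advertiser $i$.

Halving $w_i$ takes about $w_i^{-2}$ experiments. We therefore call $Q$ *$\gamma$-stuck* if $c_i(Q)\ge\gamma\,w_i(Q)^2$ for all $i\in[n]$. Define
$$\varepsilon(\gamma)=\sup\{c_0(Q):Q\text{ is $\gamma$-stuck}\},\qquad \Phi_T=\inf_{\gamma\ge1}\{\gamma+T\varepsilon(\gamma)\}.$$

---

**Algorithm 1** Experiment Until Stuck

**Input:** $\gamma\ge1$. Set $A_i=I$, $g_i=0$ and $\beta=1+4\sqrt{d\ln(1+T)+2\ln(nT)}$. In each round:

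1. Let $Q_t$ have sides $x_t^\top A_i^{-1}g_i\pm\beta\sqrt{x_t^\top A_i^{-1}x_t}$, with endpoints clipped to $[-1,1]$.
2. If $Q_t$ is $\gamma$-stuck, draw $o_t$ from a distribution attaining $c_0(Q_t)$.
3. Otherwise, choose $i$ with $c_i(Q_t)<\gamma w_i(Q_t)^2$ and toss a fair coin $b$. Draw $o_t$ from a distribution attaining $\operatorname{val}(Q_t,O_{i,b})$. Add $x_tx_t^\top$ to $A_i$ and $2(2b-1)y_{t,i}x_t$ to $g_i$.

---

**Theorem 3.1** (Minimax Loss of a General Goal). *There are universal constants $c,C>0$ such that, under Assumptions 2.1 and 2.2,*
$$\frac{c\,\Phi_T}{n\log T}-1\ \le\ \mathcal R_T(\ell)\ \le\ C\,nd^2\log^2(nT)\,\Phi_T .$$

The lower bound exploits the unknown baseline. For each advertiser, the environment places all information about the uplift in whichever of serving and withholding is more expensive. The proof is in Appendix A.

## 4. Polyhedral Goals and Chains of Experiments

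Define $\bar c_0,\dots,\bar c_n$ like $c_0,\dots,c_n$, but with $\operatorname{val}(Q,O')$ replaced by $\min_{o\in O'}\max_{v\in Q}\ell(v,o)$.

Identify a box with its $2n$ endpoints, so that the boxes form a polytope. For a polyhedral goal, the functions $\bar c_i$ are continuous. By Fourier–Motzkin elimination, they are also piecewise affine. Hence the polytope of boxes is a finite union of polytopes, called *regions*, on each of which all $\bar c_i$ and $w_i$ are affine.

Fix a region with vertex set $S$. Each vertex is itself a box. For $U\subseteq S$, define
$$\Psi(U)=\{s\in S:\text{ for every $i$ with $w_i(s)>0$, some $s'\in U$ has $\bar c_i(s')>0$}\}.$$
This map preserves inclusion. Let
$$S_0=\Psi(\emptyset),\qquad S_j=\Psi(S_{j-1}),\qquad S_\infty=\bigcap_{j\ge1}\Psi^j(S).$$
The set $S_0$ consists of the vertices that are single points of $V$, so $\bar c_0$ vanishes on it. The set $S_\infty$ is the largest fixed point of $\Psi$.

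The value $\Psi(U)$ depends only on $\{i\in[n]:\bar c_i\not\equiv0\text{ on }U\}$, and this set can grow at most $n$ times. Therefore
$$S_0\subseteq S_1\subseteq\dots\subseteq S_n=\Psi(S_n)\subseteq S_\infty .$$

The region is *active* if $S_0\neq\emptyset$ and $\bar c_0\not\equiv0$ on $S_\infty$. Its *depth* is then the least $k\in\{1,\dots,n,\infty\}$ such that $\bar c_0\not\equiv0$ on $S_k$.

**Lemma 4.1** (Depth Determines the Rate). *Consider a polyhedral goal satisfying Assumption 2.2. If no region is active, then $\varepsilon(\gamma)=0$ for large $\gamma$. Otherwise $\varepsilon(\gamma)=\Theta(\gamma^{-(1-2^{-k})})$ as $\gamma\to\infty$, where $k$ is the least depth of an active region.*

To realize the finite depths, fix $k\le n$. The seller must sell between $1$ and $k$ slots to the highest-value advertisers, at a common price equal to the lowest winning value.

A decision $(W,j,p)$ names the winners $W$ with $1\le|W|\le k$, a marginal winner $j\in W$, and a price $p\in[-1,1]$. Its loss is
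$$\ell(v,(W,j,p))=\tfrac12\max\Big\{v_j-p,\ \max_{i\in W}(p-v_i),\ \max_{i\notin W}(v_i-p)\Big\}.$$
One further decision sells nothing and has loss $1$.

**Lemma 4.2** (Uniform-Price Auctions). *This polyhedral goal has $\varepsilon(\gamma)=\Theta(\gamma^{-(1-2^{-k})})$.*

Appendix B proves both lemmas and deduces Theorem 2.4.

## 5. Monotone Guarantees and the Valuation Oracle

A monotone guarantee is harmed only by overvaluing a win or undervaluing a loss. Our oracle therefore lowers its report for an advertiser who keeps winning and raises it for one who keeps losing. Since the reports themselves determine who wins, it rehearses the auction and plays a random rehearsal.

Counting simulated actions is an idea of Xu & Zeevi (2020), and the reduction to online regression follows Foster & Rakhlin (2020). The centered regression loss comes from semiparametric estimation (Krishnamurthy et al., 2018; Nie & Wager, 2021).

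---

**Algorithm 2** Valuation by Rehearsal

**Input:** $\eta>0$. For each $i$, run Online Newton Step (Hazan et al., 2007) on the unit ball, with current iterate $\hat\theta_i$. In each round:

1. Set $N_i=M_i=1$ for all $i$.
2. For $j=1,\dots,T$:
   - Set $u^j_i=\hat\theta_i^\top x_t+\eta T/N_i-\eta T/M_i$, clipped to $[-1,1]$, for all $i$.
   - Compute $p^j_i=\hat q_{t,i}(u^j)$. Add $p_i^j$ to $N_i$ and $1-p_i^j$ to $M_i$.
3. Report $u_t=u^j$ for a uniformly random $j$.
4. With $z_i=\frac1T\sum_jp_i^j$, update $\hat\theta_i$ on the loss $\theta\mapsto\big(y_{t,i}-(a_{t,i}-z_i)\theta^\top x_t\big)^2$.

---

Our first application is a single first-price bidder with hard budget $0<B\le T$. The pairs $(x_t,m_t)$ of context and highest competing bid are i.i.d. A bid $b\in[0,1]$ earns $\mathbb I[b\ge m_t](v_t-b)$. Regret is measured against the best stationary policy with expected total spend at most $B$. Let $F_t$ be the CDF of $m_t$ given $x_t$.

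**Corollary 5.1** (Budget-Constrained Bidding). *Under Assumption 2.1, suppose the bidder has online estimates $\hat F_t$ and a known $\Delta$ with $\mathbb E\sum_t\sup_bH^2(F_t(b),\hat F_t(b))\le\Delta$. Then it can achieve expected regret*
$$\tilde O\Big(\sqrt{dT}+\frac TB\sqrt{(1+\Delta)T}\Big).$$
*This is $\tilde O(\sqrt{dT})$ if $B=\Omega(T)$ and $m_t=\phi^\top x_t+\xi_t$ is revealed after each round, where $\|\phi\|_2\le1$ and $\xi_t$ is independent centered Gaussian noise with variance in a known compact subset of $(0,\infty)$.*

Our second application is a platform that sells one slot per round to advertisers with budgets $B_i\ge2$ and RoS target $1$. Contexts may be adversarial. The *liquid welfare* of an allocation sequence is
$$\operatorname{LW}(a,v)=\sum_i\min\Big\{B_i,\sum_ta_{t,i}v_{t,i}\Big\}.$$

We use the pacing function $\psi(s)=(1-e^{s-1})^+$ of Mehta et al. (2007). Advertiser $i$ bids $\psi(U_i/B_i)\,u_{t,i}^+$, where $U_i$ is the total reported value it has won so far. The highest positive bid wins and is paid, with ties broken by index.

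**Corollary 5.2** (A Market with Budgets and RoS Targets). *Under Assumption 2.1, run this market on the reports of Algorithm 2. Then $\mathbb ED_i=O(\sqrt{dT}\log T)$, and on every sample path:*

1. *Every budget is respected.*
2. *Advertiser $i$ pays at most $\sum_ta_{t,i}v_{t,i}+D_i$.*
3. *$\operatorname{LW}(a,v)\ge(1-1/e)\operatorname{LW}(a^*,v)-\sum_iD_i-n$ for every single-slot allocation sequence $a^*$.*

Appendix C proves Theorems 2.5 and 2.6 and both corollaries.

## Conclusion and Perspective

For polyhedral goals, the price of never observing values is set by the length of a chain of experiments. For increasing piecewise-affine mechanisms, it is set by Maskin monotonicity.

The classification concerns losses charged round by round. For long-run constraints we prove only that monotonicity suffices. This covers RoS compliance, but not regret against the best RoS-feasible policy, whose feasibility depends on the values. We also do not treat strategic advertisers.

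## A. Proof Details of Section 3

### A.1. Proof of the Upper Bound in Theorem 3.1

In an experiment on $i$, the label $2(2b-1)y_{t,i}$ lies in $[-4,4]$ and has conditional mean $\theta_i^\top x_t$. Its noise is therefore conditionally $4$-sub-Gaussian. Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$ and at all times,
$$\|A_i^{1/2}(A_i^{-1}g_i-\theta_i)\|_2\le1+4\sqrt{\ln\det A_i+2\ln(1/\delta)} .$$
Take $\delta=1/(nT)$ and use $\ln\det A_i\le d\ln(1+T)$. Then $\Pr(v_t\notin Q_t)\le1/T$, so rounds with $v_t\notin Q_t$ contribute at most $1$ in expectation.

Suppose $v_t\in Q_t$. The conditional expected loss is at most $\varepsilon(\gamma)$ in Step 2. In Step 3 it is at most
$$\gamma w_i(Q_t)^2\le4\gamma\beta^2\,x_t^\top A_i^{-1}x_t .$$
The number $s=x_t^\top A_i^{-1}x_t\le1$ is at most $2\ln(1+s)$, which is twice the increase in $\ln\det A_i$. Summing over rounds,
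$$\mathcal R_T(\ell)\le T\varepsilon(\gamma)+8n\gamma\beta^2d\ln(1+T)+1 .$$
Since $\beta^2=O(d\log(nT))$, taking the infimum over $\gamma$ proves the bound. $\square$

### A.2. Proof of the Lower Bound in Theorem 3.1

**Step 1: A prior that charges for information.** Fix a $\gamma$-stuck box $Q$, and let $b_i$ attain the maximum defining $c_i(Q)$. Let $\nu$ be the sum of $n+1$ optimal priors in (1), one for each of $O,O_{1,b_1},\dots,O_{n,b_n}$. Then $\bar\ell(o)=\int\ell(v,o)\,d\nu(v)$ satisfies
$$c_0(Q)+\gamma J(o)\le\bar\ell(o)\le n+1,\qquad J(o)=\sum_iw_i(Q)^2\,\mathbb I[a_i(o)=b_i].\tag{2}$$

**Step 2: The environments.** For $v\in Q$, let $P_v$ use a constant unit context $x$ and parameters $\theta_i=v_ix$. All sales are independent and take values $\pm2$. Their means are
$$\mathbb E\,y_{t,i}(1-b_i)=0,\qquad \mathbb E\,y_{t,i}(b_i)=(2b_i-1)v_i .$$
The uplift of advertiser $i$ is then $v_i$.

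Put $K=\min\{\gamma/\ln T,\ Tc_0(Q)\}$. We claim that
$$\mathcal R_T(\ell)\ge e^{-3}\Big(\frac K{n+1}-1\Big).\tag{3}$$
We may assume $K\ge n+1$. Fix a learner, and let $\tau$ be the first round with $\sum_{t\le\tau}\bar\ell(o_t)\ge K$. By (2), on every path $\tau\le T$ and
$$\sum_{t\le\tau}J(o_t)\le\frac{K+n+1}\gamma\le\frac2{\ln T}.\tag{4}$$

**Step 3: Change of measure.** Fix $v^0\in Q$. For $v\in Q$, let $\Lambda$ be the log-likelihood ratio of $P_{v^0}$ to $P_v$ through round $\tau$.

An observation with $a_{t,i}\ne b_i$ contributes nothing to $\Lambda$. For an observation with $a_{t,i}=b_i$, the two probabilities lie in $[1/4,3/4]$ and differ by at most $w_i/4$. Its contribution therefore lies in $[-w_i,w_i]$. Its conditional mean under $P_{v^0}$ is a KL divergence, at most $(w_i/4)^2/(3/16)=w_i^2/3$.

By (4), these means sum to at most $2/3$. The Azuma–Hoeffding inequality with predictable ranges, again using (4), gives
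$$P_{v^0}(\Lambda>3)\le\exp\Big(-\frac{2^2}{2\cdot2/\ln T}\Big)=\frac1T .$$
Let $X(v)=\sum_{t\le\tau}\ell(v,o_t)\in[0,T]$. Then
$$\mathbb E_vX(v)=\mathbb E_{v^0}[e^{-\Lambda}X(v)]\ge e^{-3}\big(\mathbb E_{v^0}X(v)-1\big).$$
Integrate against $\nu/(n+1)$. Since $\int X\,d\nu\ge K$ on every path, (3) follows.

**Step 4: Choosing $\gamma$.** If $\Phi_T<2$, the bound is trivial for small $c$. Otherwise take $\gamma=\Phi_T/2$. The definition of $\Phi_T$ gives $T\varepsilon(\gamma)\ge\Phi_T/2$. Taking the supremum of (3) over $\gamma$-stuck boxes completes the proof. $\square$

## B. Proof Details of Section 4

### B.1. Proof of Lemma 4.1

**Step 1: Removing randomization.** We have $c_i\le\bar c_i\le\kappa c_i$ for $0\le i\le n$ and a constant $\kappa$:

- If $O$ is finite, take $\kappa=|O|$. Every distribution gives some decision probability at least $1/|O|$.
- If $\ell$ is convex in $v$, take $\kappa=2^n$. The maximum over $Q$ is attained at a corner, and we use the uniform prior on corners in (1).

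Define $\bar\varepsilon$ from the barred costs. Then $\bar\varepsilon(\kappa\gamma)/\kappa\le\varepsilon(\gamma)\le\bar\varepsilon(\gamma)$, so it suffices to study $\bar\varepsilon$. In the rest of Appendix B, "stuck" refers to the barred costs.

We treat each region separately. Let $m\in(0,1]$ be a lower bound on all nonzero values of the functions $\bar c_i$ and $w_i$ at its vertices.

**Step 2: Upper bound.** Let $Q=\sum_{s\in S}\lambda_ss$ be a $\gamma$-stuck convex combination of vertices. For $U\subseteq S$, put $\mu(U)=\sum_{s\notin U}\lambda_s$.

If $s\notin\Psi(U)$, then some $i$ has $w_i(s)>0$ while $\bar c_i$ vanishes on $U$. Since $\bar c_i\le1$ is affine on the region,
$$\gamma(m\lambda_s)^2\le\gamma w_i(Q)^2\le\bar c_i(Q)\le\mu(U).$$
Summing the resulting bounds on $\lambda_s$ yields
$$\mu(\Psi(U))^2\le r\,\mu(U),\qquad r=\frac{|S|^2}{m^2\gamma}.\tag{5}$$

We apply (5) in three ways.

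- Starting from $\mu(\emptyset)=1$, induction gives $\mu(S_{j-1})\le r^{1-2^{-j}}$ for all $j\ge1$.
- Since $\Psi(S_n)=S_n$, we get $\mu(S_n)\le r$.
- Starting from $\mu(S)=0$, we get $\mu(S_\infty)=0$.

Whenever $\bar c_0$ vanishes on $U$, we have $\bar c_0(Q)\le\mu(U)$. In a region of depth $k$, finite or infinite, this gives $\bar c_0(Q)\le r^{1-2^{-k}}$.

In an inactive region there are two cases. If $\bar c_0$ vanishes on $S_\infty$, then $\bar c_0(Q)=0$. If $S_0=\emptyset$, then $1=\mu(S_0)\le\sqrt r$, so the region has no stuck box once $\gamma$ is large.

**Step 3: Lower bound.** Consider an active region of depth $k$. The *level* of a vertex $s\in S_\infty$ is the least $j\in\{0,\dots,n,\infty\}$ with $s\in S_j$.

Let $\rho=m/(4|S|^3\gamma)<1$. Give a vertex of level $j$ the weight $\rho^{1-2^{-j}}$, and give vertices outside $S_\infty$ weight zero. The total weight lies in $[1,|S|]$ because $S_0\ne\emptyset$. Normalize the weights and let $Q$ be the resulting box.

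Suppose $w_i(Q)>0$, and let $j\ge1$ be the least level of a vertex with $w_i>0$. Then
$$w_i(Q)\le2|S|\rho^{1-2^{-j}} .$$
That vertex lies in $\Psi(S_{j-1})$, where $\infty-1=\infty$. So some vertex of level at most $j-1$ has $\bar c_i\ge m$, and
$$\bar c_i(Q)\ge\frac m{|S|}\rho^{1-2^{1-j}}=\frac m{|S|\rho}\Big(\rho^{1-2^{-j}}\Big)^2\ge\gamma\,w_i(Q)^2 .$$
Thus $Q$ is $\gamma$-stuck. By the definition of depth, $\bar c_0(Q)\ge(m/|S|)\rho^{1-2^{-k}}$.

Taking the maximum over the finitely many regions proves the lemma. $\square$

### B.2. Proof of Lemma 4.2

**Upper bound.** Let $Q$ be $\gamma$-stuck with $\gamma\ge1$. View its sides as intervals on one line, and order the connected components of their union from the top.

Suppose first that, for some $j\le k$, the first $j-1$ components contain one advertiser each and the $j$-th contains at least two. Let $i$ have the widest interval in the $j$-th component, whose length is then at most $nw_i$.

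Serve the top $j-1$ advertisers and any one member of that component, named as marginal, at a price in the component. This loses at most $nw_i$ throughout $Q$. The member can be $i$ or another advertiser, so $\bar c_0\le\bar c_i\le nw_i$. Since $Q$ is stuck, $w_i\le n/\gamma$ and $\bar c_0\le n^2/\gamma$.

Otherwise the first $k$ components contain single advertisers, which we number $1,\dots,k$. The decision $([j],j,p)$, with $p$ the midpoint of the $j$-th interval, loses at most $w_j/4$. Hence
$$\bar c_0\le w_k,\qquad\bar c_1\le1,\qquad\bar c_j\le\max\{w_{j-1},w_j\}\quad(2\le j\le k).$$
Since $Q$ is stuck, $w_1\le\gamma^{-1/2}$ and $w_j\le\max\{\sqrt{w_{j-1}/\gamma},\,1/\gamma\}$. By induction, $\bar c_0\le w_k\le\gamma^{-(1-2^{-k})}$.

**Lower bound.** Let $\gamma\ge n$ and $\rho=1/(4n\gamma)$. Center the $j$-th interval at $1-(2j-1)/n$. Give it width $w_j=\rho^{1-2^{-j}}$ for $j\le k$ and width zero for $j>k$. All widths are at most $1/n$, so the intervals lie in $[-1,1]$ and are at least $1/n$ apart.

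A decision of the form $([j],j,p)$ has worst-case loss at least $w_j/4$. Any other sale either ranks a loser above a winner or names the wrong marginal winner, and so loses at least $1/(4n)$. With $w_0=1$, withholding advertiser $j\le k$ therefore costs at least
$$\frac{w_{j-1}}{4n}=\gamma w_j^2 .$$
The box is $\gamma$-stuck, and $\bar c_0\ge w_k/4$. $\square$

### B.3. Proof of Theorem 2.4

If no region is active, Lemma 4.1 gives $\Phi_T=O(1)$. Otherwise it gives $\Phi_T=\Theta(T^{1/(2-2^{-k})})$. This exponent equals $2^k/(2^{k+1}-1)$ for finite $k$ and $1/2$ for $k=\infty$. Theorem 3.1 converts these estimates into the stated rates.

Lemma 4.2 realizes every $k\le n$, and $\ell\equiv0$ realizes the exponent $0$. For $1/2$, take $O=\{0,1\}^n$ and the mechanism that serves $i$ exactly when $v_i>0$. Its goal is polyhedral, and Theorem 2.5, proved independently below, applies.

For rational data, Fourier–Motzkin elimination and vertex enumeration produce the regions. The sets $S_j$ and $S_\infty$ then take finitely many applications of $\Psi$. $\square$

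## C. Proof Details of Section 5

### C.1. Proof of Theorem 2.6

Fix an advertiser and a round, and drop their indices. Put $\delta=\hat\theta^\top x-v$, so $|\delta|\le2$.

**Step 1: The simulated defect.** Let $N^j,M^j$ be the counters before rehearsal $j$. Clipping cannot increase either one-sided error, and $(\pm\delta-s)^+\le\delta^2/(4s)$ for $s>0$. Hence
$$(u^j-v)^+\le\frac{\eta T}{N^j}+\frac{\delta^2M^j}{4\eta T},\qquad(v-u^j)^+\le\frac{\eta T}{M^j}+\frac{\delta^2N^j}{4\eta T}.$$
Using $s\le2\ln(1+s)$ on $[0,1]$ and $M^j\le1+T(1-z)$, we obtain
$$\sum_j\frac{p^j}{N^j}\le2\ln(1+T),\qquad\sum_jp^jM^j\le Tz\big(1+T(1-z)\big).$$
The symmetric bounds hold for $1-p^j$. Therefore
$$\frac1T\sum_j\Big[p^j(u^j-v)^++(1-p^j)(v-u^j)^+\Big]\le4\eta\ln(1+T)+\frac{z(1-z)\delta^2}{2\eta}+\frac1{\eta T}.\tag{6}$$

**Step 2: The true defect.** The true win probability $q^j$ after report $u^j$ satisfies $H(q^j,p^j)\le h$. Thus $q^j\le2p^j+2h^2$ and $1-q^j\le2(1-p^j)+2h^2$. Since $|u^j-v|\le2$, the conditional expected defect is at most twice (6) plus $4h^2$. Summing over rounds,
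$$\mathbb ED\le8\eta T\ln(1+T)+\frac{\mathcal E+2}\eta+4\Delta,\qquad\mathcal E=\mathbb E\sum_tz_t(1-z_t)\delta_t^2 .\tag{7}$$

**Step 3: Estimation.** Let $q=\frac1T\sum_jq^j=\mathbb E_ta$. Joint convexity of $H^2$ gives $H(q,z)\le h$. Factoring a difference of squares, for $z$ or for $1-z$, gives
$$|q-z|\le h\big(2\sqrt{\min\{z,1-z\}}+h\big)\le3h\sqrt{z(1-z)}+h^2 .\tag{8}$$

By Assumption 2.1, the residual $y-(a-z)v$ has conditional mean $\zeta=(1-z)\mathbb E_ty(0)+z\,\mathbb E_ty(1)$ for either value of $a$, and $|\zeta|\le2$. Also $\mathbb E_t(a-z)^2\ge z(1-z)-|q-z|$. The conditional expected excess regression loss of $\hat\theta$ over $\theta$ is therefore
$$\begin{aligned}\delta^2\,\mathbb E_t(a-z)^2-2\delta\zeta(q-z)&\ge z(1-z)\delta^2-6|\delta|\,|q-z|\\&\ge\tfrac12z(1-z)\delta^2-174h^2 .\end{aligned}$$
The last step uses (8) and $18sh\le s^2/2+162h^2$.

On any sequence of $\sigma$-exp-concave losses with gradient bound $G$ on a domain of diameter $2$, Online Newton Step has regret $O((1/\sigma+G)d\log T)$ (Hazan et al., 2007). Our residuals are at most $3$ in magnitude, so we may take $\sigma=1/18$ and $G=6$. It follows that $\mathcal E=O(d\log T+\Delta)$.

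We may assume $\Delta\le2T$. Setting $\eta=\sqrt{(d\log T+\Delta)/(T\log T)}$ in (7) proves the defect bound. Each round takes $T$ simulator calls and polynomially many other operations.

**Step 4: Transfer.** Define
$$\bar v_{t,i}=\begin{cases}\max\{u_{t,i},v_{t,i}\}&\text{if }a_{t,i}=1,\\ \min\{u_{t,i},v_{t,i}\}&\text{if }a_{t,i}=0.\end{cases}\tag{9}$$
Then $\bar v_t\succeq_{a_t}u_t$ and $\|\bar v-v\|_1=\sum_iD_i$. Thus
$$\Gamma(v)\le\Gamma(\bar v)+L\sum_iD_i\le\Gamma(u)+L\sum_iD_i ,$$
which is Part 1.

For Part 2, use the deterministic market that answers $u$ with a fixed decision of zero loss at $u$. It has $\Delta=0$. Maskin monotonicity gives $\ell(\bar v_t,o_t)=0$, so the total loss is at most $L\sum_iD_i$. $\square$

### C.2. Proof of Theorem 2.5

**Upper bounds.** The goal $\ell_f$ is $1$-Lipschitz. Since $c_i\le1$, every $\gamma$-stuck box has sides at most $\gamma^{-1/2}$. Hence $\varepsilon(\gamma)\le n\gamma^{-1/2}$, and Theorem 3.1 gives $\tilde O(T^{2/3})$.

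Now let $f$ be Maskin monotone, $(u,o)\in G_f$ and $v\succeq_{a(o)}u$. Choose generic $u^j\to u$ with $f(u^j)\to o$ and $a(f(u^j))=a(o)$. The set $\{v'\in V:v'\succeq_{a(o)}u^j\}$ is a full-dimensional box whose distance from $v$ tends to zero. It therefore contains generic points $v^j$ with $v^j\to v$.

Since $f(v^j)=f(u^j)$, we get $(v,o)\in G_f$. So $\ell_f$ is Maskin monotone, and Theorem 2.6 gives $\tilde O(\sqrt T)$.

**Lower bounds.** We use boxes $Q_w$ that are segments of small length $w$ in a coordinate $i$, with center $v^0$ and endpoints $v^\pm$. Two properties matter:

- **(a)** $c_0(Q_w)=\Omega(w)$.
- **(b)** $c_i(Q_w)=\Omega(1)$.

Under (a), $c_i\ge c_0$ shows that $Q_w$ is $\gamma$-stuck for some $w=\Theta(1/\gamma)$. Then $\Phi_T=\Omega(\sqrt T)$. Under (a) and (b), it is stuck for some $w=\Theta(\gamma^{-1/2})$. Then $\Phi_T=\Omega(T^{2/3})$.

Property (b) holds whenever $a_i(f(\cdot))$ is constant on the generic profiles near $v^0$. In that case every decision with the opposite $a_i$ stays a fixed distance from $G_f$ along $Q_w$.

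*Case 1: some payment varies within a cell.* Then $f$ is not Maskin monotone. Take $v^0$ in that cell and a coordinate $i$ with nonzero slope. Property (b) holds.

Since $f$ is affine near $v^0$ and $O$ is bounded, there is $c>0$ with $\ell_f(v,o)\ge c\|o-f(v)\|_1$ for all $o$ and all $v$ near $v^0$. Hence
$$\ell_f(v^+,o)+\ell_f(v^-,o)\ge c\|f(v^+)-f(v^-)\|_1=\Omega(w).$$
The uniform prior on $v^\pm$ in (1) gives (a).

*Case 2: $f$ is constant on every cell.* Since $f$ is nonconstant, it changes across some facet. Take $v^0$ on that facet, in the interior of $V$ and on no other hyperplane. Take a coordinate $i$ transversal to the facet.

The points $v^\pm$ are at distance $\Omega(w)$ from the facet, and $f(v^+)\ne f(v^-)$ do not depend on $w$. Every decision is a fixed distance from one of these two values, so it loses $\Omega(w)$ at the corresponding endpoint. This gives (a).

If $f$ is not Maskin monotone, we can choose the facet and $i$ so that (b) also holds. Take generic $v'\succeq_{a(f(v))}v$ with $f(v')\ne f(v)$, and move from $v$ to $v'$ one coordinate at a time. After a small generic translation, this path has generic corners and crosses the hyperplanes one at a time.

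Consider the first crossing at which $f$ changes, and let $i$ be the moving coordinate. Either $i$ is a winner whose value is rising, or a loser whose value is falling. Because $f$ is increasing, $a_i$ is the same on both sides. This gives (b).

Theorem 3.1 now yields both lower bounds. $\square$

### C.3. Proof of Corollary 5.1

We use dual pacing (cf. Balseiro & Gur, 2019). Let $Z=T/B$ and $\lambda_1=0$. Given a report $u$, the auto-bidder submits
$$b_t(u)\in\arg\max_{b\in[0,1]}\hat F_t(b)\big(u-(1+\lambda_t)b\big).$$
It sets $\lambda_{t+1}$ to the projection of $\lambda_t+ZT^{-1/2}(a_tb_t-B/T)$ onto $[0,Z]$. It stops once less than $1$ of the budget remains. Let $\tau$ be the number of rounds played.

The map $\hat q_t(u)=\hat F_t(b_t(u))$, set to zero after stopping, is a simulator with error $\Delta$. We run Algorithm 2 with it.

Let $b_t^*$ and $a_t^*$ be the benchmark's bid and allocation. The regret of round $t$ decomposes as
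$$(a_t^*-a_t)(v_t-u_t)+\Big[a_t^*\big(u_t-(1+\lambda_t)b_t^*\big)-a_t\big(u_t-(1+\lambda_t)b_t\big)\Big]+\lambda_t(a_t^*b_t^*-a_tb_t).$$

The first term is at most the defect of that round. By the choice of $b_t$, the second has conditional mean at most $2(2+Z)\|F_t-\hat F_t\|_\infty$. Since $|p-q|\le H(p,q)$, these means sum to at most $2(2+Z)\sqrt{T\Delta}$ in expectation.

Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before $x_t$ is drawn. In the third term, we may therefore bound $a_t^*b_t^*$ by $B/T$ in expectation. The regret bound for projected gradient descent gives, for every $\lambda\in[0,Z]$,
$$\sum_{t\le\tau}\lambda_t\Big(\frac BT-a_tb_t\Big)\le\lambda\sum_{t\le\tau}\Big(\frac BT-a_tb_t\Big)+Z\sqrt T .$$
Take $\lambda=0$ if $\tau=T$. Otherwise the spend exceeds $B-1$, and we take $\lambda=Z$. In both cases the right side is at most $\tau-T+Z+Z\sqrt T$.

The benchmark earns at most $T-\tau$ after the bidder stops. The expected regret is thus at most
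$$\mathbb ED+2(2+Z)\sqrt{T\Delta}+Z\sqrt T+Z ,$$
and Theorem 2.6 gives the first claim.

In the Gaussian model, let $\hat F_t$ be the Bayes predictive CDF under a uniform prior on a $1/T$-net of the parameters. By the usual mixture argument (Yang & Barron, 1999), the cumulative expected KL divergence is at most the logarithm of the net's size plus that of the nearest net point. This total is $O(d\log T)$. Since $H^2\le\mathrm{KL}$, data processing gives $\Delta=O(d\log T)$. $\square$

### C.4. Proof of Corollary 5.2

The market is deterministic, so $\Delta=0$ and Theorem 2.6 bounds the defects. Put $\omega=1-1/e$. Fix an advertiser and drop its index. Let $P$ be its total payment and $U$ its final reported value won.

The advertiser wins only while its reported value won is below $B$. Hence $U\le B+1$ and $P\le\omega U\le B$, using $B\ge2$. Also $P\le U\le\sum_ta_tv_t+D$. This proves Parts 1 and 2.

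For Part 3 we adapt the primal-dual argument of Buchbinder et al. (2007) to the profile $\bar v$ of (9). Let $p_t$ be the payment in round $t$, and put
$$s=\min\{U/B,1\},\qquad Y=\sum_ta_t\bar v_t\ge U,\qquad X=\sum_ta_t^*\bar v_t .$$
The function $\psi$ is nonincreasing, and each win adds at most $1$ to $U$. Comparing the payments with an integral gives
$$P\le B\int_0^s\psi+1=B\big(s+\psi(s)-\omega\big)+1 .\tag{10}$$

We claim that
$$\omega\min\{B,X\}\le\sum_ta_t^*p_t+\min\{B,Y\}-B\big(s+\psi(s)-\omega\big).\tag{11}$$
If $Y\ge B$, the right side is at least $\omega B$, because $\psi(s)\le1-s$.

If $Y<B$, then $Bs=U$. Since $\bar v_t\succeq_{a_t}u_t$, we have $X\le\sum_ta_t^*u_t+Y-U$. Also $p_t\ge\psi(s)u_t$ in every round. The right side of (11) is therefore at least
$$\psi(s)X+(\omega-\psi(s))B\ge\omega\min\{B,X\}.$$

Now combine (10) and (11) and sum over advertisers. Since $\sum_{i,t}a_{t,i}^*p_t\le\sum_iP_i$,
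$$\omega\operatorname{LW}(a^*,\bar v)\le\operatorname{LW}(a,\bar v)+n .$$
Replacing $\bar v$ by $v$ lowers the right side by at most the defect incurred on wins. It raises the left side by at most the defect incurred on losses. This proves Part 3. $\square$
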